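# Lower bounds for identifying extremal dependence via additive mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In geometric extremes, a pair of variables can be classified as asymptotically dependent or independent by fitting a gauge function and checking whether its limit set is pointy. We study how often this rule fails when the truncated gamma model holds exactly above a fixed smooth threshold and the angular density is smooth and positive. The likelihood of $n$ exceedances is maximized over a bounded family of symmetric convex gauge functions. If the true gauge is logistic, the additive mixture of rectangular and logistic gauges misses asymptotic dependence with probability $n^{-1/8+o(1)}$, however strong the dependence. The exponent is the same for any fixed number of rectangular components and for the nonparametric convex fit. For the inverted-logistic mixture, the error at a logistic gauge is at least $n^{-1/8-o(1)}$ when the tail dependence coefficient is below $1/2$, and exponentially small when it is above. If the true limit set has positively curved sides at its point, the nonparametric convex fit errs with probability at least $n^{-1/20-o(1)}$. The exponents come from the persistence probability of integrated Brownian motion. We also bound what any other classifier can achieve.

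**Key words:** geometric extremes, limit set, extremal dependence, convex estimation, persistence probability.

## 1 Introduction

Extrapolation into a joint tail depends on whether the largest values of two variables occur together. The usual summary is $\chi=\lim_{p\uparrow1}\mathsf P\{F_X(X)>p\mid F_Y(Y)>p\}$. The pair is asymptotically dependent (AD) if $\chi>0$ and asymptotically independent (AI) if $\chi=0$.

The geometric approach reads the class from the limit set of the scaled sample cloud (Balkema and Nolde, 2010, 2012; Nolde and Wadsworth, 2022). Wadsworth and Campbell (2024) estimate this set through a truncated gamma model. Within that model, Lee and Wadsworth (2025), henceforth LW, give conditions under which a pointy limit set implies AD. They consider seven families of gauge functions that contain both classes, and classify data by the shape of the maximum likelihood fit. Their evidence on the accuracy of this rule comes from simulation. More recently, Lawler and Shaby (2026) average over gauge families, and Leonelli and Gamerman (2026) obtain posterior probabilities for the class. We know of no earlier rate for the error of the rule.

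In a regular, correctly specified parametric model, one expects an exponentially small error away from the boundary between the classes. We take the model to be exact and the parameter space bounded. At a logistic gauge, the expectation is then correct for five of the seven families. It fails for the rectangular mixture, whose error is $n^{-1/8+o(1)}$, and for the inverted-logistic mixture when $\chi<1/2$. Neither further rectangular components nor a nonparametric convex fit improves the exponent $1/8$.

The closest technical work concerns convex regression. Groeneboom et al. (2001) developed its local theory, Chen and Wellner (2016) treated a linear truth, and Ghosal and Sen (2017) showed that the fitted slope at an endpoint is unbounded in probability. Here the normalization of a pointy limit set fixes the value at the endpoint, and we need the probability of a rare, large error in the slope. We obtain it from the persistence exponent $1/4$ of integrated Brownian motion (Goldman, 1971; Sinai, 1992; Isozaki and Watanabe, 1994). Our use of strong approximation and changes of drift follows Aurzada and Dereich (2013).

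Section 2 describes the model and the families. Section 3 gives the error rates, and Section 4 treats the remaining families and arbitrary classifiers. Section 5 compares the results with the simulations of LW, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background

### 2.1 Limit sets and gauge functions

On exponential margins, the limit set is $G=\{g\le1\}$, where the gauge function $g$ is homogeneous of order one and $\sup G=(1,1)$. We consider continuous, symmetric, convex $g$ and write
$$K(t)=g(1,1-t),\qquad 0\le t\le1 .$$
These gauges correspond to the continuous convex functions with $\min K=1$ and $K'(0)\ge-K(0)/2$. In particular, $K(0)\le2$ and $K'\ge-1$. Derivatives are taken from the right, except at $t=1$.

The limit set is *pointy*, in the sense of LW, exactly when $K'(0)>0$, which forces $K(0)=1$. It is *blunt* when $K(0)>1$. The logistic gauge with parameter $\gamma$ is
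$$K(t)=1+st,\qquad s=1/\gamma-1>0. \tag{2.1}$$
Under the truncated gamma model it has $\chi=2s/(1+2s)$ (LW, Example 3), so $\chi=1/2$ corresponds to $s=1/2$.

The additive mixtures consist of the functions with $\min K=1$ of the forms
$$\begin{aligned}
\mathcal R_m:&\quad a+bt+\sum_{j=1}^m p_j\max\Big\{\frac t{\theta_j},\frac{2-t}{2-\theta_j}\Big\},\\
\mathcal I:&\quad a+bt+p\,k_\theta(t),\qquad k_\theta(t)=\{1+(1-t)^{1/\theta}\}^\theta,\\
\text{GaLog}:&\quad a+bt+p\,(2-t-2\varrho\sqrt{1-t}),
\end{aligned}$$
with nonnegative coefficients, $\theta,\theta_j\in(0,1]$ and $\varrho\in[0,1]$. The families $\mathcal R_1$ and $\mathcal I$ are RectLog and InvLog in LW. We include boundary values of the parameters so that maxima are attained.

The families ExpGa, ExpInv and ExpRect come from the construction of Huser and Wadsworth (2019). For $\gamma\le1$,
$$g(x,y)=\min_{0\le z\le\min(x,y)/\gamma}\{z+g_V(x-\gamma z,y-\gamma z)\},$$
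where $g_V$ is a Gaussian, inverted-logistic or rectangular gauge. For $\gamma>1$, replace $(x,y)$ by $(\gamma x,\gamma y)$ on the right. In the max-min family MM, $K$ is linear. Finally, $\mathcal C$ denotes the nonparametric family of symmetric convex gauges.

### 2.2 Model assumptions

Put $R=X+Y$ and $W=X/R$.

**Assumption 1.** The exceedances $(R_i,W_i)$, $i\le n$, are independent and identically distributed, and $W$ has density $f_W$. Given $W=w$, the radius is gamma with shape $\lambda_0$ and rate $g_0(w,1-w)$, conditioned to exceed a known threshold $r(w)$. The functions $f_W$ and $r$ are positive and twice continuously differentiable on $[0,1]$, and do not depend on $n$.

**Assumption 2.** The shape is estimated over a compact interval in $(0,\infty)$ containing $\lambda_0$. For a fixed constant $B$, the parametric families are restricted to $K(1)\le B$, and $\mathcal C$ is restricted to $K'(1)\le B$. When the truth is (2.1), $B>1+s$.

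Then $\mathcal R_m$ and $\mathcal I$ are subsets of $\mathcal C$, and all three are compact in the uniform norm. Let $(\hat\lambda,\hat K)$ maximize the truncated gamma log-likelihood $\ell$ over a family $\mathcal F$. For a pointy truth $K_0$, the error probability is
$$\pi_n(\mathcal F)=\mathsf P(\hat K\text{ is not pointy}).$$
Our results hold however ties between maximizers are broken.

## 3 Misclassification under the truncated gamma model

### 3.1 The logistic limit set

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and $K_0(t)=1+st$.*

1. *For every $s>0$ and every fixed $m\ge1$,*
$$\pi_n(\mathcal R_m)=n^{-1/8+o(1)},\qquad \pi_n(\mathcal C)=n^{-1/8+o(1)}.$$
2. *If $0<s<1/2$, then $\pi_n(\mathcal I)\ge n^{-1/8-o(1)}$.*

The proof is in Section A.2.

*Remark 1.* The following heuristic explains the exponent. The data may prefer a line lying below $K_0$ by an amount of order $n^{-1/2}$. A mixture can follow this line and still satisfy $\min K=1$ by adding a bump of that height next to $t=0$. The corner is lost when the width $x$ of the bump is comparable to its height. The log-likelihood depends on the width roughly through $x^{-1}\int_0^xZ(t)\,dt-cx$, where $Z$ is a Brownian motion. The narrowest bump wins only if the integral stays essentially negative from $x=n^{-1/2}$ to $x=1$. This has probability of order $(n^{-1/2})^{1/4}$.

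### 3.2 Pointy limit sets with curved sides

The logistic gauge has several representations as a mixture, but slow decay is not confined to such gauges. For the nonparametric fit, curvature makes the error larger.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold. Let $K_0\in\mathcal C$ be pointy and twice continuously differentiable near $0$, with $K_0''(0)>0$. Then*
$$\pi_n(\mathcal C)\ge n^{-1/20-o(1)}.$$

The proof is in Section A.3. The relevant widths now run from $n^{-2/5}$ to $n^{-1/5}$.

**Example 1.** Proposition 2 applies to every pointy member of $\mathcal I$ with $p>0$ and $\theta<1$.

## 4 Other families and other classifiers

The next result identifies the families in which a logistic gauge is separated from asymptotic independence.

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold and $K_0(t)=1+st$ with $s>0$.*

1. *Let $\mathcal F$ be GaLog, ExpGa, ExpInv, ExpRect or MM, or let $\mathcal F=\mathcal I$ and $s>1/2$. Then $\pi_n(\mathcal F)\le Ce^{-cn}$ for some $c,C>0$. This holds for any estimator in $\mathcal F$ whose likelihood is at least that of the truth.*
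2. *Let $\mathcal F$ be $\mathcal R_m$ or $\mathcal C$, or let $\mathcal F=\mathcal I$ and $s\le1/2$. Then, for every $n$ and every classifier,*
$$\mathsf P_{K_0}(\text{report AI})+\sup_{K\in\mathcal F\text{ blunt}}\mathsf P_K(\text{report AD})\ge1 .$$

By Propositions 1 and 3, the error of the inverted-logistic mixture changes from at least polynomial to exponentially small at $\chi=1/2$.

Part 2 shows that, in those families, uniform guarantees require a resolution below which bluntness is ignored. Let $\mathcal A_n$ be the set of $K$ with $K(t)=1$ for some $t\ge t_n$. These are the gauges whose limit set meets the line $x=1$ at a height of at most $1-t_n$.

**Proposition 4.** *Under the assumptions of Proposition 3, let $\mathcal F$ be $\mathcal R_m$ or $\mathcal C$, and let $n^{-1/4}\le t_n\to0$. There are $c,C>0$ such that, for large $n$:*

1. *A classifier that reports AI with probability at least $1/2$ under every $K\in\mathcal A_n\cap\mathcal F$ errs under $K_0$ with probability at least $\exp(-Cnt_n^2)$.*
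2. *Fix $s_0\in(0,s)$, and report AD when $\hat K(t_n)-\hat K(0)>s_0t_n$. This rule errs under $K_0$ with probability at most $\exp(-cnt_n^2)$, where $c$ depends on $s_0$. Its error tends to zero uniformly on $\mathcal A_n\cap\mathcal F$.*

Thus a secant of the fitted gauge attains the best possible order in the exponent. Both propositions are proved in Section A.4.

## 5 Comparison with the simulation study

Table 1 of LW reports the following proportions of correct classification for logistic data.

| | $s=4$ | $s=1.5$ | $s=0.25$ |
|---|---|---|---|
| RectLog | 0.991 | 0.905 | 0.727 |
| InvLog | 1.000 | 0.999 | 0.616 |
| Other five families | 0.980–1.000 | 0.958–1.000 | 0.774–0.927 |

At $s=1.5$, RectLog is the only family with a polynomial error, and it performs worst. At $s=0.25$, the two families covered by Proposition 1 perform worst. No effect is visible at $s=4$. The comparison is only qualitative, because those simulations use about 250 exceedances from a copula that satisfies Assumption 1 only approximately.

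## 6 Conclusion

Even when the truncated gamma model is exact, a fitted additive mixture can miss asymptotic dependence with a probability that decays very slowly. The cause is that some families can remove the corner of the limit set while barely changing the rest. At a logistic gauge, the problem is avoided by choosing a family as in Proposition 3(1), or by using the secant rule.

The bounds in Proposition 1(2) and Proposition 2 are one-sided, and we have not determined $\pi_n(\mathcal I)$ at $s=1/2$. Thresholds that grow with $n$ and estimated margins are not covered.

## A Appendix

Throughout, $n$ is large, $c$ and $C$ are positive constants not depending on $n$, and $\|\cdot\|$ is the norm of $L^2[0,1]$.

### A.1 Notation and lemmas

#### A.1.1 Convex functions and mixtures

For convex $f$ on $[0,1]$ and $\bar t=\min(t,1-t)$,
$$f\ge-C\|f\|,\qquad |f(t)|+\bar t\,|f'(t)|\le C\,\bar t^{-1/2}\|f\|. \tag{A.1}$$
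The second bound is the elementary case $t=1/2$ rescaled. The first follows by taking the tangent at $1/2$.

Put $\phi_x(t)=(1-t/x)_+$ and $\psi_x(t)=(t/x)\mathbf 1(t<x)$. The *knot measure* of $K$ is $\mu(dx)=x\,dK'(x)$ on $(0,1)$, and
$$K(t)=K(0)-\mu(0,y]+K'(y)t+\int_{(0,y]}\phi_x(t)\,\mu(dx),\qquad t\le y. \tag{A.2}$$

The rectangular component equals $(2-t)/(2-\theta)+2(t-\theta)_+/\{\theta(2-\theta)\}$. Removing the knots of a piecewise linear convex $K$ by subtracting such components leaves a line with intercept $K(1)-K'(1)$ and slope at least $K'(0)$. Hence:

**(M)** A convex modification on $[0,1/2]$ of a member of $\mathcal R_m$ or $\mathcal C$ stays in the family if it has $K(0)=1$, $K'(0)\ge0$ and no more knots than before.

For $\theta<1$, put $\omega_\theta=(k_\theta-1)/(2^\theta-1)$. Then $\omega_\theta=\int\phi_x\,\nu_\theta(dx)$, where $\nu_\theta$ is the probability measure with density $x\omega_\theta''(x)$, and
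$$k_\theta''(1-q)=(1/\theta-1)\,q^{1/\theta-2}(1+q^{1/\theta})^{\theta-2}. \tag{A.3}$$
For $\theta\le1/4$, this gives
$$\nu_\theta(dx)\le Cx\theta^{-2}e^{-x/(2\theta)}dx,\qquad \nu_\theta[\theta,2\theta]\ge c. \tag{A.4}$$
Every nonlinear pointy member of $\mathcal I$ has the form
$$K_\theta=1-H+bt+H\omega_\theta,\qquad K_\theta'(0)=b-\frac H{2(1-2^{-\theta})}, \tag{A.5}$$
with $H>0$. Its coefficient $a$ equals $1-2b+2K_\theta'(0)$. So if $b<1/2$, every function (A.5) with $K_\theta'(0)\ge0$ and $K_\theta(1)\le B$ belongs to $\mathcal I$.

#### A.1.2 The likelihood

Let $M=\max(X,Y)$ and $T=1-\min(X,Y)/M$. The density of $T$ is positive and Lipschitz on $[0,1]$. Given $W$, the variable $M$ is truncated gamma with shape $\lambda$ and rate $K(T)$. This is an exponential family with sufficient statistic $(\log M,M)$, whose covariance matrix has eigenvalues in $[c,C]$ on our compact parameter range. In particular, $\ell$ is concave in $(\lambda,K)$. Its derivative with respect to $K(T_i)$ is the score
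$$e_i(\lambda,K)=\mathsf E_{\lambda,K}(M_i\mid W_i)-M_i .$$
The conditional mean is Lipschitz in $\lambda$, and its derivative in the rate lies in $[-C,-c]$.

**Lemma 1.** *Let $x\ge Cn^{-2/5}$. With probability at least $1-4e^{-cnx^2}$, every $(\lambda,K)$ in any of our families with $\ell(\lambda,K)\ge\ell(\lambda_0,K_0)$ satisfies $|\lambda-\lambda_0|+\|K-K_0\|<x$. The constants are uniform in $K_0$.*

*Proof.* Bounded convex functions have $L^2$ bracketing entropy $O(z^{-1/2})$ at radius $z$ (Doss and Wellner, 2016). The root density is Lipschitz in shape and rate, with a square-integrable envelope, so the Hellinger bracketing entropy $\mathcal H(z)$ has the same bound. The Hellinger distance is comparable to $|\lambda-\lambda_0|+\|K-K_0\|$.

By Theorem 1 of Wong and Shen (1995), if $\int_0^{Cx}\mathcal H^{1/2}\le c\sqrt n\,x^2$, then the likelihood ratio reaches one outside the Hellinger ball of radius $x$ with probability at most $4e^{-cnx^2}$. The condition holds for $x\ge Cn^{-2/5}$. ∎

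#### A.1.3 A change of measure

Put $L=\log n$ and $u=\log L$. Take $(h,A)=(1,u^6)$ for Proposition 1 and $(h,A)=(n^{-1/5},0)$ for Proposition 2. Define
$$\varepsilon=(nh)^{-1/2},\qquad\alpha_0=\varepsilon L^{-6},\qquad\alpha=\varepsilon L^6,\qquad\beta=hL^{-6},$$
$$d(t)=u^2\big\{(t\vee\alpha_0)^{-1/2}\mathbf 1(t\le\alpha)+(t\vee\beta)^{-1/2}\mathbf 1(t\le hL^2)\big\}.$$
The function $d$ is nonincreasing and $\|d\|^2\le Cu^5$. In the two cases, $(\alpha/\beta)^{1/4}$ equals $n^{-1/8}L^3$ and $n^{-1/20}L^3$, respectively.

Let $K_*=K_0-An^{-1/2}$. Let $\mathsf P'$ be the law of the sample with the same angular density, shape $\lambda_0$, and rate $K_*(T)-n^{-1/2}d(T)$ for $M$. The change of rate tends to zero uniformly. So, for fixed $q>1$, we have $\mathsf E(d\mathsf P'/d\mathsf P)^q\le\exp(C_qu^{12})=n^{o(1)}$. By Hölder's inequality, every event $E$ satisfies
$$\mathsf P'(E)\le n^{o(1)}\,\mathsf P(E)^{1-1/q}. \tag{A.6}$$

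Under whichever law is in use, put $\xi_i=\mathsf E(M_i\mid W_i)-M_i$ and $\zeta_i=\log M_i-\mathsf E(\log M_i\mid W_i)$. For an array $z$, write
$$z[V]=n^{-1/2}\sum_i z_iV(T_i),\qquad z(J)=z[\mathbf 1_J].$$
Let $N(J)$ count the $T_i$ in $J$, and let $|J|_*=\max(|J|,L^2/n)$. Let $\mathcal E$ be the event that $\max_i|\xi_i|\le CL$ and that, for all intervals $J\subset[0,1]$,
$$N(J)\le Cn|J|_*,\qquad N(J)\ge cn|J|\ \text{ if }|J|\ge L^2/n,\qquad|\xi(J)|+|\zeta(J)|\le L|J|_*^{1/2}.$$
By Bernstein's inequality and a union bound, $\mathcal E$ has probability $1-O(1/n)$ under either law.

#### A.1.4 Persistence

For a standard Brownian motion $Z$,
$$\mathsf P\Big(\int_0^xZ\le1\text{ for all }x\le y\Big)\sim cy^{-1/4},\qquad y\to\infty; \tag{A.7}$$
see Aurzada and Simon (2015, equation (3.2)). We also use Slepian's inequality: for a centred Gaussian process with nonnegative covariances, the events of staying below given barriers on two index sets are positively correlated.

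Put $\xi_i^\circ=\xi_i\mathbf 1(\alpha<T_i\le\beta)$. Let $\mathcal D$ be the event that
$$\xi^\circ[\phi_x]\le\sqrt\alpha+x/\sqrt{x\vee\beta},\qquad 0<x\le1, \tag{A.8}$$
and
$$\begin{aligned}
&|\xi([0,t])|\le u\sqrt{t\vee\alpha_0}\quad(t\le\alpha), &&|\xi((\beta,t])|\le u\sqrt t\quad(t\ge\beta),\\
&|\xi((t,1])|\le u\sqrt{1-t}\quad(\tfrac12\le t\le1-n^{-1/2}),\quad&&|\zeta((\beta,1])|\le u .
\end{aligned} \tag{A.9}$$

**Lemma 2.** *We have $\mathsf P'(\mathcal D\cap\mathcal E)\ge c(\alpha/\beta)^{1/4}$, and*
$$\mathsf P\big(\xi[\phi_x]\le\sqrt\alpha+x/\sqrt\beta\text{ for all }x\in[\alpha,\beta]\big)\le(\alpha/\beta)^{1/4+o(1)}.$$

*Proof.* Let $v_n(t)=n^{-1}\sum_i\operatorname{Var}(\xi_i\mid W_i)\mathbf 1(T_i\le t)$. By Assumption 1 and Hoeffding's inequality, there is a $v>0$ such that
$$|v_n(t)-vt|\le Ct^2+Ln^{-1/2},\qquad t\le\beta,$$
with probability $1-O(1/n)$ under either law. Condition on angles for which this bound and the counting bounds in $\mathcal E$ hold.

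Sakhanenko (1985) shows that partial sums $S_k$ of independent centred variables $\xi_i$ can be coupled with a Brownian motion $Z$ so that $\mathsf E\max_k|S_k-Z(\operatorname{Var}S_k)|^p\le C_p\sum_i\mathsf E|\xi_i|^p$, for $p>2$. Apply this with $p=12$, ordering the observations by $T_i$. Together with the modulus of continuity of Brownian motion, it gives, after rescaling $Z$,
$$|\xi([0,t])-\sqrt v\,Z(t)|\le C(\sqrt L\,t+Ln^{-1/4})=o(\sqrt\alpha+t/\sqrt\beta),\qquad t\le\beta,$$
with conditional probability $1-O(1/n)$. Note that $\xi[\phi_x]=x^{-1}\int_0^x\xi([0,t])\,dt$.

For the first claim, put $Z^\circ(t)=Z(\alpha+t)-Z(\alpha)$. Consider the event that $\sqrt v\int_0^xZ^\circ\le\alpha^{3/2}/2$ for all $x\le\beta-\alpha$ and $Z^\circ(\beta-\alpha)\le0$. By (A.7), scaling and Slepian's inequality, it has probability at least $c(\alpha/\beta)^{1/4}$. With the coupling, it implies (A.8) for $x\le\beta$, and $\xi^\circ([0,\beta])\le\sqrt\beta$. For $x>\beta$, $\xi^\circ[\phi_x]$ is a convex combination of $\xi^\circ[\phi_\beta]$ and $\xi^\circ([0,\beta])$, so (A.8) holds there too.

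Given the angles, (A.9) is independent of (A.8), since it uses different observations. The maximal form of Bernstein's inequality, on $O(L)$ dyadic scales, shows that (A.9) fails with probability $O(Le^{-cu^2})=o(1)$. This proves the first claim.

With the coupling, the event in the second claim implies $\int_0^x(Z-F)\le0$ on $[\alpha,\beta]$, where $F(t)=C\{(t\wedge\alpha)/\sqrt\alpha+t/\sqrt\beta\}$. Since $\int_0^\beta F'^2\le C$, the Cameron–Martin formula and Hölder's inequality bound the probability of the latter event by $C_qp_0^{1-1/q}$, where $p_0=\mathsf P(\int_0^xZ\le0\text{ on }[\alpha,\beta])$. The event $\{\int_0^xZ\le\alpha^{3/2}\text{ on }[0,\alpha]\}$ has constant probability. Slepian's inequality and (A.7) therefore give $p_0\le C(\alpha/\beta)^{1/4}$. As $q$ is arbitrary, the claim follows. ∎

**Lemma 3.** *Work under $\mathsf P'$ on $\mathcal D\cap\mathcal E$. Let $\beta\le y\le h$ and $\rho\sqrt y=o(u^2)$. Suppose that $\sqrt n|\lambda-\lambda_0|\le\rho$ and that $\sqrt n(K-K_*)\ge-\rho$ on $[0,y]$. Then $e=e(\lambda,K)$ satisfies*
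$$e[\phi_x]\le-\sqrt{x\wedge\alpha}-\frac x{\sqrt{x\vee\beta}}\quad(\alpha_0\le x\le y),\qquad e[\psi_x]\le-\sqrt x\quad(\alpha_0\le x\le\alpha).$$

*Proof.* For $T_i\le y$, we have $\sqrt n(e_i-\xi_i)\le C\rho-cd(T_i)\le-cd(T_i)/2$, because $d\ge u^2/\sqrt y$ on $[0,y]$. Put $\Gamma=\sqrt{x\wedge\alpha}+x/\sqrt{x\vee\beta}$. The counting bounds give $(e-\xi)[\phi_x]\le-cu^2\Gamma$ and $(e-\xi)[\psi_x]\le-cu^2\sqrt x$ in the stated ranges. By (A.8) and (A.9), $\xi[\phi_x]\le2u\Gamma$ and $\xi[\psi_x]\le2u\sqrt x$. ∎

By (A.6) and Lemma 2, the lower bounds in Propositions 1 and 2 follow once we show that no maximizer is pointy on $\mathcal D\cap\mathcal E$, outside a set of $\mathsf P'$-probability $O(1/n)$.

### A.2 Proof for Proposition 1

**Step 1: a crude bound.** This step holds on $\mathcal E$ under $\mathsf P'$, and also under $\mathsf P$ with $A$ and $d$ replaced by zero. Write $(\lambda,K)=(\lambda_0+\delta n^{-1/2},K_*+fn^{-1/2})$ and $\|f\|_n^2=n^{-1}\sum f(T_i)^2$. The function $f$ is convex, and $|f|,|f'|\le C\sqrt n$. The counting bounds show that $\|f\|_n$ and $\|f\|$ are comparable, up to an additive $O(L^2n^{-1/2})$.

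By Taylor's formula,
$$\ell(\lambda,K)-\ell(\lambda_0,K_*)\le S(\delta,f)-c(\delta^2+\|f\|_n^2), \tag{A.10}$$
where $S$ is the linear term. Since $\|d\|_n\le Cu^{5/2}$,
$$|S(\delta,f)-\delta\zeta([0,1])-\xi[f]|\le Cu^{5/2}(|\delta|+\|f\|_n). \tag{A.11}$$
The sets $\{f>z\}$ and $\{f<-z\}$ together consist of at most three intervals, each of length at most $\|f\|^2/z^2$. Integrating over $0<z\le C\sqrt n$ gives $|\xi[f]|\le CL^2(1+\|f\|)$. At $(\lambda_0,K_0)$, the left side of (A.10) is at least $-L^2$. Hence every maximizer satisfies
$$|\hat\delta|+\|\hat f\|\le CL^2. \tag{A.12}$$
In this range, the Lipschitz bound gives $\sup|f|\le n^{1/6}L^2$. The left side of (A.10) therefore equals $Q(\delta,f)+o(1)$, where $Q=S-I/2$ and $I$ is the empirical Fisher quadratic form, which is comparable to $\delta^2+\|f\|_n^2$.

**Step 2: the upper bound.** Work under $\mathsf P$ on $\mathcal E$. Suppose that a maximizer $\hat K$ in $\mathcal R_m$ or $\mathcal C$ is not pointy. Let $\mu$ be its knot measure, and choose $t_*$ with $\hat K(t_*)=1$. By (A.1) and (A.12), $t_*\le CL^2n^{-1/2}$. Since $\hat K(0)\le1+t_*$, we get $|\hat f|\le CL^2$ on $[0,1/2]$.

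Put $y=L^3n^{-1/2}$, and write the tangent to $\hat K$ at $y$ as $1-H+bt$. By convexity, $b=s+O(1/L)$ and $H\le CL^2n^{-1/2}$. Evaluating the tangent at $t_*$ gives $H\ge bt_*$. Since $\hat K'(0)\le0<b$,
$$0<\mu(0,y]=\hat K(0)-1+H\le CH .$$

For $x\in[\alpha,\beta]$, define
$$\tilde K=\hat K-\int_{(0,y]}\phi_z\,\mu(dz)+H\phi_x .$$
Then $\tilde K(0)=1$ and $\tilde K'(0)=b-H/x>0$, so $\tilde K$ is in the family by (M). Let $\tilde e=e(\hat\lambda,\tilde K)$. By concavity,
$$\ell(\hat\lambda,\tilde K)-\ell(\hat\lambda,\hat K)\ge\sqrt n\,\tilde e[\tilde K-\hat K]. \tag{A.13}$$
The left side is nonpositive, so $\tilde e[\phi_x]\le C\sup_{z\le y}|\tilde e[\phi_z]|$. Also $|\tilde e_i-\xi_i|\le CL^2n^{-1/2}$ for $T_i\le\beta$. Therefore
$$\xi[\phi_x]\le CL\sqrt y+CL^2x\le\sqrt\alpha+x/\sqrt\beta,\qquad\alpha\le x\le\beta .$$
Lemma 2 now gives $\pi_n\le n^{-1/8+o(1)}$.

**Step 3: the shape of a pointy maximizer under $\mathsf P'$.** For the rest of this proof, work under $\mathsf P'$ on $\mathcal D\cap\mathcal E$, and suppose that a maximizer $\hat K$ is pointy. Then $\hat f(0)=A$. Write $\hat f=f_1+f_2$, where
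$$f_2(t)=\int_{(1-\beta,1)}(t-x)_+\,d\hat f'(x)\ge0 .$$
The function $f_1$ is convex and is linear on $[1-\beta,1]$. It lies between $\hat f$ and the tangent to $\hat f$ at $1/2$, so $\|f_1\|+\|f_2\|\le CL^2$. We show that
$$D:=|\hat\delta|+\|f_1\|\le Cu^{5/2}. \tag{A.14}$$

Integration by parts gives
$$\xi[f_1]=f_1(\tfrac12)\xi([0,1])-\int_0^{1/2}\xi([0,t])f_1'(t)\,dt+\int_{1/2}^1\xi((t,1])f_1'(t)\,dt .$$
Here $|\xi([0,t])|\le L^{-2}+u\sqrt t\,\mathbf 1(t>\beta)$, and $|\xi((t,1])|\le u\sqrt{(1-t)\vee\beta}$ for $t\ge1/2$. The variation of $f_1$ on $[0,1/2]$ is at most $A+CD$. By (A.1) and $\log(1/\beta)=6u$, it follows that $|\xi[f_1]|\le Cu^2D+o(1)$.

Next, $f_1\ge-CD$ and $n^{-1}\sum f_2(T_i)\le C\sqrt\beta L^2=C/L$. The cross term in $I$ between $(\hat\delta,f_1)$ and $(0,f_2)$ is thus at least $-CD/L$. With (A.11), this yields
$$Q(\hat\delta,\hat f)\le Q(0,f_2)+Cu^{5/2}D-cD^2+o(1).$$
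So (A.14) follows if $Q(\hat\delta,\hat f)\ge Q(0,f_2)-Cu^5$.

To check this, let $f^c=A\phi_\theta$ for $\mathcal R_m$ and $\mathcal C$, and let $f^c=A\omega_\theta$ for $\mathcal I$. Choose $\theta\asymp An^{-1/2}$ so that $K_*+f^cn^{-1/2}$ has slope zero at $0$. This function is in the family, by (M) or by (A.5) with $s<1/2$. On $\mathcal E$, $Q(0,f^c)=o(1)$, so $Q(\hat\delta,\hat f)\ge-o(1)$. There are three cases.

* For $\mathcal R_m$, $f_2$ is a sum of at most $m$ functions $p(t-x)_+$ with $0\le p\le C\sqrt n$. By (A.9) and $\mathcal E$, $|\xi[f_2]|\le Cmu\|f_2\|+o(1)$. Hence $Q(0,f_2)\le Cu^5$.
* For $\mathcal I$, (A.3) shows that $qk_\theta''(1-q)$ is at most four times its value at any larger $q$. Since $\int_{1/4}^{1/2}\hat f''\le CL^2$, we get $(1-t)\hat f''(t)\le CL^2$ for $t\ge1/2$. Thus $f_2\le CL^{-4}$ and $Q(0,f_2)=o(1)$.
* For $\mathcal C$, compare with $f=f^c+(1-n^{-1/4})f_2$. The corresponding $K$ has final slope at most $s+(1-n^{-1/4})(B-s+CL^2n^{-1/2})\le B$, so it lies in $\mathcal C$. Moreover, $Q(0,f)=Q(0,f_2)+o(1)$.

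This proves (A.14). Since $\sqrt n\,\mu(0,y]=A-\hat f(y)+y\hat f'(y)$, (A.1) applied to $f_1$ gives
$$\mu(0,y]=\{1+o(1)\}An^{-1/2}\quad\text{uniformly for }u^{-5}\le y\le1/2. \tag{A.15}$$

From now on, $y=u^{-3}$, and Lemma 3 is used with $\rho=u^3$. By (A.14), it applies to $(\hat\lambda,\hat K)$. We also need a two-sided bound. If $\sqrt n|K-K_*|\le2A$ on $[0,x\wedge1]$, then $\mathcal E$ gives, for $e=e(\hat\lambda,K)$,
$$|e[\phi_x]|+|e[\psi_x]|\le CL\sqrt{x\vee\alpha_0}. \tag{A.16}$$

**Step 4: the families $\mathcal R_m$ and $\mathcal C$.** For small $z>0$, the function
$$\hat K+\int_{[\alpha_0,\alpha]}(\phi_{xe^{-z}}-\phi_x)\,\mu(dx)$$
is in the family by (M), because $\hat K'(0)>0$. The right derivative of its log-likelihood at $z=0$ is $-\sqrt n\int_{[\alpha_0,\alpha]}\hat e[\psi_x]\,\mu(dx)$, where $\hat e=e(\hat\lambda,\hat K)$. By Lemma 3, optimality forces $\mu[\alpha_0,\alpha]=0$.

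Put $H=\mu(0,y]$. Since $\mu(0,\alpha_0)\le B\alpha_0=o(H)$, we have $\mu(\alpha,y]\ge H/2$. Let $x_c=H/\hat K'(y)\asymp u^6n^{-1/2}$, and define
$$\tilde K=\hat K-\int_{(0,y]}\phi_x\,\mu(dx)+H\phi_{x_c}.$$
By (A.2), on $[0,y]$ this is the maximum of $1$ and the tangent to $\hat K$ at $y$. It is in the family by (M). Since $\hat f(y)\ge-CD$ and $\hat f'(y)\le\hat f'(1/2)\le CD$, we have $-u^3\le\sqrt n(\tilde K-K_*)\le A$ on $[0,y]$. Lemma 3 and (A.16) give
$$\tilde e[\tilde K-\hat K]\ge\tfrac12H\sqrt\alpha-CHL\sqrt{x_c}>0 .$$
By (A.13), this contradicts optimality.

**Step 5: the family $\mathcal I$ with $s<1/2$.** By (A.15), $\hat K$ is nonlinear, so $\hat K=K_\theta$ as in (A.5). If $\theta>u^{-5}$, then (A.3) shows that $k_\theta''$ varies by a bounded factor on $(0,2u^{-5}]$. This gives $\mu(u^{-5},2u^{-5}]\ge c\mu(0,u^{-5}]$, contrary to (A.15). Hence $\theta\le u^{-5}$, and (A.4) gives $H\sim An^{-1/2}$.

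The linear function $\hat f-\sqrt nH\omega_\theta$ is $O(u^{5/2})$ on $[1/4,3/4]$, and therefore on $[0,1]$. In particular, $b=s+o(1)<1/2$. Keep $H$ and $b$ fixed. Then Lemma 3 and (A.16) apply to every $K_{\theta'}$. The slope $K_{\theta'}'(0)$ vanishes at some $\theta_c\asymp u^6n^{-1/2}$, with $\theta_c<\theta$, and $K_{\theta'}\in\mathcal I$ for $\theta_c\le\theta'<1$.

Suppose first that $\theta\ge\alpha/u^2$, and take $\tilde K=K_{\theta_c}$. By (A.4) and (A.16), $|\tilde e[\omega_{\theta_c}]|\le CL\sqrt{\theta_c}=o(\sqrt\alpha/u)$. In the integral $\tilde e[\omega_\theta]=\int\tilde e[\phi_x]\,\nu_\theta(dx)$:

* the range $[\theta,2\theta]$ contributes at most $-c(\sqrt\alpha/u+\theta)$;
* the range $x<\alpha_0$ contributes at most $CL\sqrt{\alpha_0}=o(\sqrt\alpha/u)$;
* the range $x>y$ contributes at most $CLe^{-y/(3\theta)}=o(\theta)$, because $\theta\le u^{-5}$;
* the remaining contribution is nonpositive.

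Thus $\tilde e[\tilde K-\hat K]>0$, which contradicts optimality by (A.13).

Suppose instead that $\theta<\alpha/u^2$. With $z=-\theta^{-1}\log(1-t)$, we have $k_\theta(t)=\exp\{\theta\log(1+e^{-z})\}$. Differentiation gives
$$\theta\,\partial_\theta\omega_\theta(t)=\frac z{(1+e^z)\log2}+O\{\theta(1+z)e^{-z}\}=\int_0^\infty\psi_{\theta x}(t)\,\nu(dx)+O\big(\theta e^{-t/(2\theta)}\big),$$
where $\nu(dx)=xe^x(1+e^x)^{-2}dx/\log2$. The second equality replaces $z$ by $t/\theta$.

The remainder contributes $O(L\sqrt n\,\theta^2)=o(\sqrt\theta)$ to $\hat e[\theta\partial_\theta\omega_\theta]$. By Lemma 3, the range $\alpha_0\le\theta x\le\alpha$ contributes at most $-c\sqrt\theta$. By (A.16), the other ranges contribute $O(L\sqrt{\alpha_0}+L\sqrt\theta e^{-u^2/2})=o(\sqrt\theta)$. So a small decrease in $\theta$ increases the likelihood, again a contradiction. ∎

### A.3 Proof for Proposition 2

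Here $h=n^{-1/5}$, $\varepsilon=h^2$ and $K_*=K_0$. Work under $\mathsf P'$ on $\mathcal D\cap\mathcal E$. By Lemma 1 and (A.6), we may assume that all maximizers satisfy $|\hat\lambda-\lambda_0|+\|\hat K-K_0\|\le C\varepsilon$.

Suppose that a maximizer $\hat K$ is pointy. Its linear interpolant at $0$, the $T_i$ and $1$ is also a pointy maximizer, so take $\hat K$ to be piecewise linear. Fix $t_0$ with $c\le K_0''\le C$ on $[0,t_0]$. The Lipschitz bound gives $\sup|\hat K-K_0|=o(1)$, so knot-free subintervals of $[0,t_0]$ have length $o(1)$. By the mean value theorem,
$$\hat e_i=\xi_i+O(\varepsilon)-c_i\{\hat K-K_0+n^{-1/2}d\}(T_i),\qquad c\le c_i\le C. \tag{A.17}$$

Let $J=(\tau_1,\tau_2)$ have knots as its endpoints, and let $V$ be convex and Lipschitz on its closure. Then
$$\hat e[V\mathbf 1_J]\le CLn^{-1/2}\sup_J|V|. \tag{A.18}$$
To see this, join $V$ to zero at each endpoint by a short linear ramp. Place the ramp outside $J$ if $V$ is nonnegative at that endpoint, and inside otherwise. Concave kinks then occur only at knots of $\hat K$, so a small multiple of the resulting function can be added to $\hat K$ within $\mathcal C$. The derivative of $\ell$ in this direction is nonpositive. The observations at the two endpoints account for the right side of (A.18). Since $\hat K'(0)>0$, the same argument allows $\tau_1=0$ when $V(0)\le0$.

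Steps 2 and 3 below adapt the argument of Groeneboom et al. (2001) for the spacing of knots.

**Step 1: the first knot $\tau\ge\alpha_0$ satisfies $\tau\le hL^{-4}$.** Suppose not. We have $\tau=o(1)$, and $\hat K=1+bt+O(\alpha_0)$ on $[0,\tau]$ for some $b$. All sums in this step are over $T_i<\tau$. Put
$$z=\frac{\sum c_iT_i^2}{\sum c_iT_i}\asymp\tau,\qquad V(t)=1-t/z,\qquad V_i=V(T_i),$$
so that $\sum c_iV_iT_i=0$. The function $F(t)=\{K_0(t)-1\}/t$ has $F'\ge c$, and $d$ is nonincreasing. Hence
$$\sum c_iV_i\{K_0(T_i)-1\}=\sum c_iV_iT_i\{F(T_i)-F(z)\}\le-cn\tau^3,$$
$$\sum c_iV_id(T_i)\ge d(z)\sum c_iV_i=d(z)\sum c_iV_i^2\ge cn\tau d(\tau).$$
Also $|\xi[V\mathbf 1_{(0,\tau)}]|\le C(L\sqrt\beta+u\sqrt\tau)\le Cu\sqrt\tau$. Writing $\tau=xh$, (A.17) gives
$$h^{-1/2}\hat e[V\mathbf 1_{(0,\tau)}]\le C(u\sqrt x+x)-cx^3-cu^2\sqrt x\,\mathbf 1(x\le L^2)\le-\sqrt x\le-L^{-2}.$$
But (A.18), applied to $-V$, bounds the left side below by $-CL\varepsilon$. This is a contradiction.

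**Step 2: consecutive knots in $[0,t_0]$ are at most $Lh$ apart.** Let $J$ be a gap of length $\Delta\ge h$. Let $V$ be the residual of the $c_i$-weighted least squares fit of a line to $K_0$ over the $T_i\in J$. Then $V$ is convex, and the counting bounds give $\sup_J|V|\le C\Delta^2$ and $\sum_Jc_iV(T_i)^2\ge cn\Delta^5$. Since $\hat K$ is linear on $J$,
$$\sum_Jc_i(K_0-\hat K)(T_i)V(T_i)=\sum_Jc_iV(T_i)^2 .$$
Moreover, $n^{-1}\sum_Jd(T_i)\le Cu^2\sqrt\Delta$. So (A.17) and (A.18) give
$$\sqrt n\,\Delta^5\le C(L\Delta^{5/2}+\sqrt n\,\varepsilon\Delta^3),$$
and hence $\Delta\le CL^{2/5}h\le Lh$.

**Step 3: conclusion.** By Steps 1 and 2, there are knots $\tau_j\in[2jLh,(2j+1)Lh]$ for $j=1,\dots,4$. Apply (A.18) with $V=\pm1$ on $(\tau_1,\tau_2)$ and on $(\tau_3,\tau_4)$. By (A.17), the $c_i$-weighted average of $\hat K-K_0$ on each interval is $O(\sqrt L\,\varepsilon)$. Each interval therefore contains a point where $|\hat K-K_0|\le L\varepsilon$.

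These two points are at least $Lh$ apart, and $K_0$ is within $CL^2\varepsilon$ of a line on $[0,9Lh]$. To their left, $\hat K$ lies above the extension of its chord through them. Thus $\hat K-K_0\ge-CL^2\varepsilon$ on $[0,2Lh]$.

Lemma 3 now applies with $\rho=CL^2h^{-1/2}$ and $y=hL^{-4}$. For the knot $\tau$ of Step 1, it gives $\hat e[\phi_\tau]\le-\sqrt{\alpha_0}$. However, (A.18) with $V=-\phi_\tau$ gives $\hat e[\phi_\tau]\ge-CLn^{-1/2}$, a contradiction. ∎

### A.4 Proofs for Section 4

*Proof for Proposition 3.* Each family contains $K_0$. For the three Exp families, take $g_V(x,y)=x+y$ and $\gamma=1+s$. By Lemma 1, part 1 follows if the members that are not pointy stay at a positive $L^2$ distance from $K_0$.

GaLog and MM lie in the span of $1$, $t$ and $\sqrt{1-t}$, on which $K\mapsto K'(0)$ is continuous. This settles those two families.

In the Exp families with $\gamma>1$, the bound $g_V\ge\max$ gives $K\ge1+(\gamma-1)t$, and $K(0)=1$, so $K$ is pointy. For $\gamma\le1$, we have $1\le K(t)\le g_V(1,1-t)$ and $K(1)=g_V(1,0)$. In all three cases, $g_V(1,1-t)=1$ at $t=1/g_V(1,0)\ge1/B$. Hence $s/B\le C\|K-K_0\|$ by (A.1).

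A member of $\mathcal I$ that is not pointy has $K'\le b\le p2^{\theta-1}\le K(0)/2$. In $\mathcal I$, convergence in $L^2$ implies uniform convergence. So $K_0$ can be a limit of such members only if $s\le1/2$.

For part 2, it suffices to exhibit blunt members converging uniformly to $K_0$, since the laws of the sample then converge in total variation. In $\mathcal R_1$, take
$$K^{(\theta)}(t)=1-s\theta+s\theta\max\Big\{\frac t\theta,\frac{2-t}{2-\theta}\Big\},\qquad\theta\downarrow0 .$$
This function has its unique minimum at $t=\theta$, and $\sup|K^{(\theta)}-K_0|\le C\theta$. In $\mathcal I$, take $st+k_\theta(t)$ divided by its minimum. Its slope at $0$ has the sign of $s-2^{\theta-1}<0$, and $k_\theta\to1$ uniformly as $\theta\downarrow0$. ∎

*Proof for Proposition 4.* The gauge $K^{(t_n)}$ lies in $\mathcal A_n\cap\mathcal F$. Its likelihood ratio against $K_0$ has second moment at most $\exp(Cnt_n^2)$. Part 1 follows from the Cauchy–Schwarz inequality.

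For part 2, let $\hat K(t_*)=1$. By (A.1), $st_*\le C\|\hat K-K_0\|$. Since $\hat K(0)\le1+t_*$,
$$\hat K(t_n)-\hat K(0)\ge st_n-C\|\hat K-K_0\|.$$
An error under $K_0$ thus requires $\|\hat K-K_0\|\ge ct_n$, and Lemma 1 gives the stated bound.

If the truth is $K\in\mathcal A_n\cap\mathcal F$, then $K(t_n)\le K(0)$. An error requires $\sup|\hat K-K|\ge s_0t_n/2$. By the Lipschitz bound, this gives $\|\hat K-K\|\ge ct_n^{3/2}\ge cn^{-3/8}$. By Lemma 1, its probability tends to zero uniformly in $K$. ∎
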